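# A Randomly Tilted Proximal Alternating Minimization Method with Almost Surely Convergent Iterates for Regularized ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alternating minimization (AM) is studied for the quadratically regularized cross entropy of a ReLU network with low rank weights, for which Sheen stated subsequential convergence to a stationary point. Two changes are made to the method. Each block of variables is tilted by Gaussian noise, and its sub-problem, solved globally up to a vanishing tolerance, carries a proximal term. The tilt and the proximal weight may be arbitrarily small and may tend slowly to zero. For every data set and starting point, the whole sequence of iterates then converges almost surely, with finite length and at a polynomial rate whose exponent depends on the problem. The limit is stationary in all variables jointly, and it is a global minimizer if the proximal weight tends to zero. The theorem holds for blocks of any size and every coercive, locally Lipschitz, subanalytic objective, without smoothness of the coupling between blocks. Examples show that untilted AM can stall at a non-stationary point of the network loss, and can fail to converge on a semialgebraic objective.

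**Keywords:** neural networks, alternating minimization, non-smooth coupling, random subspaces, finite length, subanalytic geometry.

**AMS subject classifications:** 65K10, 90C26, 49J52, 32B20.

## 1 Introduction

Training a neural network one variable at a time is attractive because each sub-problem is simple and no learning rate has to be tuned. Sheen [16] developed such an alternating minimization (AM) method for a ReLU network with low rank weights, and used it to classify brain waves. Theorem 2.1 of [16] states that a subsequence of the iterates converges to a stationary point. In this paper, I ask how to make the whole sequence converge, how fast it converges, and how good its limit is. The difficulty is that each kink of the ReLU loss couples many variables. Coordinate methods can stall on such objectives [20], and section 3 shows that the stationarity asserted in [16] can fail in the joint sense.

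The standard theorems on convergence of the whole AM sequence require a smooth coupling term, with each non-smooth term confined to one block [3, 5]. A non-separable term is allowed in [15], but each update uses the proximal map of that entire term. For neural networks, the standard theory applies after the loss is replaced by a split and penalized objective [21, 22]. The block method of [19] treats a regularized squared loss with one hidden layer directly, and reaches critical points under additional assumptions. Global minima are reached in [1] under assumptions on the data and the architecture. Directional stationarity of cluster points is obtained through exact penalties in [7, 13].

Random directions have a long history. Convergence of the *values* of a random search to the global minimum is classical [17], and random line search on smooth convex functions is analyzed in [18]. The closest work is that of Greenstein and Hallak [11, 12]. They show that quadratically penalized steps along random directions make every cluster point directionally stationary, almost surely. I use the same two ingredients, randomness and a proximal term. However, section 3 shows that adding such steps to AM does not force the *iterates* to converge. Here every update is randomized, by tilting its block.

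The contributions are: 1) *almost sure convergence of the whole sequence of tilted proximal AM, with finite length and polynomial rates, for every coercive, locally Lipschitz, subanalytic objective and every choice of blocks*; 2) *joint stationarity of the limit, and its global optimality when the limiting proximal weight is small enough*; 3) *counterexamples to both stationarity and convergence when the tilt is removed*. The first two assume that the sub-problems are solved globally, up to a vanishing tolerance, and that the tilt and proximal weight do not decay too quickly. To my knowledge, this is the first whole-sequence convergence theorem for block minimization that allows arbitrary non-smooth coupling within this class. It covers ReLU networks of any depth with weight decay, with no assumption on the data or the width.

Section 2 presents the model and the algorithm, develops three geometric estimates, and proves convergence. Section 3 gives the counterexamples, and section 4 contains concluding remarks.

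## 2 Network Model and Non-smooth Optimization

### 2.1 Multi-class Model

Let $x_{c,m}\in\mathbb R^D$ be the $m$-th sample of class $c$, where $c=1,\dots,C$ and $m=1,\dots,M$. The network of [16] has output
$$z(x)=b+W\varphi(RPx),\qquad W\in\mathbb R^{C\times H},\quad R\in\mathbb R^{H\times J},\quad P\in\mathbb R^{J\times D},$$
where $\varphi(u)=\max(u,0)$ acts componentwise. Collect the parameters in $\theta=(b,W,R,P)\in\mathbb R^n$. For $\lambda>0$, the training objective is
$$F(\theta)=\frac\lambda2\|\theta\|^2+\sum_{c,m}\Big(\log\sum_{c'=1}^Ce^{z_{c'}(x_{c,m})}-z_c(x_{c,m})\Big).\tag{2.1}$$

Throughout, *definable* means globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$. Call $F:\mathbb R^n\to\mathbb R$ *admissible* if it is locally Lipschitz, its sublevel sets are bounded, and its restriction to every closed ball is definable.

The objective (2.1) is admissible. It is locally Lipschitz and at least $\lambda\|\theta\|^2/2$. On a ball, the outputs are bounded semialgebraic functions of $\theta$, and the cross entropy is analytic in the outputs. The same argument applies at any depth.

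I fix an admissible $F$ and a starting point $\theta^1$, and write
$$S=\{\theta:F(\theta)\le F(\theta^1)\}.$$
This set is compact and definable.

### 2.2 Tilted AM and Piecewise Convexity

Partition the coordinates into blocks, and let $d$ be the smallest block size. In [16], every block is one coordinate. At update $l$, let $E_l$ be the $n\times k_l$ matrix whose columns are the coordinate vectors of the current block. The tilted block and its sub-problem are
$$V_l=\operatorname{range}(E_l+\sigma_lZ_l),\qquad \psi_l(u)=F(\theta^l+u)+\mu_l\|u\|^2,\quad u\in V_l,\tag{2.2}$$
where $Z_l$ has fresh independent standard normal entries. A step $u_l\in V_l$ is acceptable if
$$\psi_l(u_l)\le\min\Big\{\psi_l(0),\ \min_{V_l}\psi_l+e_l\Big\}.\tag{2.3}$$

The sequences $\sigma_l,\mu_l,e_l$ are deterministic. I assume that $\sigma_l$ and $\mu_l$ are positive and non-increasing, and that
$$\sigma_l^2\log l\to\infty,\qquad \mu_l=l^{-o(1)},\qquad 0\le e_l=O(l^{-3}).\tag{2.4}$$
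Any positive constants $\sigma_l=\sigma$ and $\mu_l=\mu$ are allowed. So are the vanishing choices $\sigma_l=\sigma/\log^{1/4}(l+1)$ and $\mu_l=\mu/\log(l+1)$.

For the network, a small tilt preserves the piecewise convexity exploited in [16]. Put $\varrho=(2F(\theta^1)/\lambda)^{1/2}$, so that $S$ lies in the ball of radius $\varrho$. For a unit vector $v=(v_b,v_W,v_R,v_P)$, put
$$\chi(v)=\|v_W\|\|v_R\|+\|v_W\|\|v_P\|+\|v_R\|\|v_P\|\le1.$$

**Proposition 2.1.** *Let $F$ be (2.1), $\theta\in S$, $\mu\ge0$ and $\psi(\tau)=F(\theta+\tau v)+\mu\tau^2$. The interval $\{\tau:\|\theta+\tau v\|\le\varrho\}$ contains all minimizers of $\psi$. It is cut by at most $2MCH$ points into pieces on which $\psi$ is analytic and*
$$\psi''\ge\lambda+2\mu-2\sqrt2\,\varrho\,\chi(v)\sum_{c,m}\|x_{c,m}\|.\tag{2.5}$$

*Proof.* A minimizer satisfies $F(\theta+\tau v)\le F(\theta)$, which gives the first claim. Each of the $MCH$ arguments of $\varphi$ is a polynomial in $\tau$ of degree at most two. Cut at the roots of those that are not identically zero.

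On each piece, the output for a sample $x$ is $z=b+WQRPx$, with a fixed diagonal zero-one matrix $Q$. Thus
$$z''=2(v_WQv_RP+v_WQRv_P+WQv_Rv_P)x,\qquad \|z''\|\le2\varrho\chi(v)\|x\|.$$
The cross entropy of one sample is convex in $z$, and its gradient has norm at most $\sqrt2$. The chain rule gives (2.5). □

When the right side of (2.5) is positive, bisection on each piece solves the sub-problem. This is always so for large $\mu$. Since $\chi$ vanishes on the coordinate axes, it is also so with probability tending to one as $\sigma_l\to0$. In the remaining cases, with $e_l=l^{-3}$, a grid of $O(l^3)$ points containing $\tau=0$ achieves (2.3).

> **Algorithm 1: Tilted proximal AM.**
>
> **Input:** $F$, $\theta^1$, a partition into blocks, and sequences satisfying (2.4).
>
> **For** $l=1,2,\dots$
>
> 1. Take the next block in cyclic order and draw $V_l$ by (2.2).
> 2. Choose $u_l\in V_l$ satisfying (2.3), by any measurable rule.
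> 3. Set $\theta^{l+1}=\theta^l+u_l$.

Let $\nu_k$ be the uniform law on the $k$-dimensional subspaces of $\mathbb R^n$. The range of a centered isotropic Gaussian $n\times k$ matrix has law $\nu_k$. In the Frobenius norm,
$$\tfrac12\|X\|^2-k_l\le\|X-E_l\|^2\le2\|X\|^2+2k_l.$$
These inequalities compare the density of $E_l+\sigma_lZ_l$ with the centered Gaussian densities of variances $2\sigma_l^2$ and $\sigma_l^2/2$. They give
$$\Lambda_l^{-1}\nu_{k_l}\le\operatorname{Law}(V_l)\le\Lambda_l\nu_{k_l},\qquad \Lambda_l:=\max\big\{1/\mu_l,\ 2^{n^2/2}e^{n/\sigma_l^2}\big\}.\tag{2.6}$$
The sequence $\Lambda_l$ is non-decreasing, and $\Lambda_l=l^{o(1)}$ by (2.4).

### 2.3 Definable Sets and Random Subspaces

I use the following standard facts [8, 9].

- **(D1)** Sets and functions given by first order formulas in definable data are definable. This includes finite-valued suprema and infima over definable families.
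- **(D2)** A definable family of nonempty sets has a definable selection.
- **(D3)** The members of a definable family have a uniformly bounded number of connected components.
- **(D4)** A definable set is a finite disjoint union of definable $C^1$ manifolds. Definable maps do not increase dimension. If the fibers of a definable map over a nonempty definable set $B$ are all infinite, then the preimage of $B$ has dimension at least $\dim B+1$.
- **(D5)** A definable function of $t>0$ is given, for small $t$, by a convergent Puiseux series $\sum_{i\ge i_0}c_it^{i/q}$.

By (D5), a positive definable function is asymptotic to a constant times a power of $t$. Also, a bounded definable curve satisfies
$$\|\theta'(t)\|\lesssim t^{a-1}\quad\text{for some }a\in(0,1/2]\text{ and all small }t.\tag{2.7}$$
Here and below, $\lesssim$ hides a positive constant independent of the running variables.

Volumes in a definable family need not be definable, because logarithms appear [6]. The following substitute suffices. Subspaces are represented by matrices that span them.

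**Proposition 2.2.** *Let $(\mathcal V_z)$ be a definable family of sets of $k$-dimensional subspaces. There is a definable function $A(z)\ge0$ such that, for every $\eta\in(0,1)$,*
$$A(z)\le\nu_k(\mathcal V_z)\lesssim A(z)^{1-\eta},$$
*with a constant that depends on $\eta$ but not on $z$.*

I call $A$ a *proxy* for the probability.

*Proof.* The range of a uniform random matrix in the unit Frobenius ball has law $\nu_k$. It therefore suffices to prove the statement for the volumes of a definable family $X_z\subset[-1,1]^q$, and then normalize. I use induction on $q$.

For $u\in[-1,1]^{q-1}$, let $w(z,u)$ be the supremum of the lengths of intervals contained in the fiber of $X_z$ over $u$, or zero if the fiber is empty. By (D3), the fiber has length between $w$ and $N_0w$, for a constant $N_0$. If $q=1$, take $A=w$.

If $q>1$, let $A'(z,h)$ be a proxy for the volume of $\{u:w(z,u)\ge h\}$, and set $A(z)=\sup_{0<h\le2}hA'(z,h)$. Then $A(z)\le\int w\,du\le\operatorname{vol}X_z$, and
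$$\operatorname{vol}X_z\le N_0\int_0^2\operatorname{vol}\{w\ge h\}\,dh\lesssim\int_0^2\big(A(z)/h\big)^{1-\eta}dh\lesssim A(z)^{1-\eta}.\qquad\square$$

The next statement is an extrapolation inequality of Remez type.

**Proposition 2.3.** *Let $\theta(t)$, $t>0$, be a definable curve. There are an integer $q\ge1$ and constants $L\ge1$, $\kappa_0\in(0,1/q]$ such that, for all small $t$, all $0<\Delta\le\kappa_0t$ and all affine functions $h$,*
$$|h(\theta(t))|\le L\max_{1\le j\le q}|h(\theta(t+j\Delta))|.$$

*Proof.* By (D5), the functions $h\circ\theta$ form a finite dimensional space of convergent Puiseux series. Let $q$ be its dimension. Eliminating leading terms gives a basis $f_i(t)=t^{a_i}(1+o(1))$ with distinct exponents $a_i$.

As $t\to0$, the functions $u\mapsto t^{-a_i}f_i(t+tu)$ converge to $(1+u)^{a_i}$ in $C^q[0,1]$. The derivatives of orders $0,\dots,q-1$ of these limits at $u=0$ form an invertible matrix, whose determinant is the Vandermonde determinant of the $a_i$. Hence, uniformly in small $t$ and in $h$, the function $f(u)=h(\theta(t+tu))$ satisfies
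$$\sup_{[0,1]}|f^{(q)}|\lesssim M_f:=\max_{0\le i<q}|f^{(i)}(0)|.$$

Put $r=\Delta/t$, and let $Q$ be the Taylor polynomial of degree $q-1$ of $w\mapsto f(rw)$ at zero. The expression $\|Q\|=\max_{1\le j\le q}|Q(j)|$ is a norm on polynomials of degree less than $q$. Equivalence of norms gives $|Q(0)|\lesssim\|Q\|$ and $r^{q-1}M_f\lesssim\|Q\|$. By Taylor's theorem,
$$|f(jr)-Q(j)|\lesssim r^qM_f\lesssim r\|Q\|,\qquad 1\le j\le q.$$
For small $\kappa_0$ this error is at most $\|Q\|/2$. Then $|f(0)|=|Q(0)|\lesssim\|Q\|\le2\max_j|f(jr)|$. □

For $\theta\notin Y$, let
$$\Pi_k(\theta;Y)=\nu_k\{V:(\theta+V)\cap Y\ne\emptyset\}.$$
A small change of $\theta$ can make this probability vanish, since a flat set can be seen edge-on. The next result shows that this cannot happen at all the points supplied by Proposition 2.3 at once.

**Proposition 2.4.** *Let $Y$ belong to a fixed definable family, and suppose $\operatorname{dist}(\theta,Y)\ge s/2>0$. Let $\theta_1,\dots,\theta_q$ satisfy $\|\theta_j-\theta\|\le s/8$ and*
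$$|h(\theta)|\le L\max_j|h(\theta_j)|\quad\text{for all affine }h.\tag{2.8}$$
*Then $\Pi_k(\theta;Y)\lesssim L\sum_j\Pi_k(\theta_j;Y)$, with a constant depending only on the family and on $k$.*

*Proof.* The case $k=n$ is trivial, so assume $k<n$.

*Step 1: lines.* Work in a Euclidean space of dimension $m\ge2$, with unit sphere $\mathbb S$. Let $X$ belong to a definable family, with $\operatorname{dist}(\theta,X)\ge s/4$. I prove the assertion for $X$ and $k=1$.

By (D2), choose one point of $X$ on each ray from $\theta$ that meets $X$, definably in all parameters. The chosen points form a set $X'\subset X$ of dimension at most $m-1$, and $\Pi_1(\theta;X')=\Pi_1(\theta;X)$. Up to a set of dimension at most $m-2$, whose radial projections are null, $X'$ is a finite disjoint union of $C^1$ hypersurfaces. Let $\mathbf n(y)$ be a unit normal at $y$.

For $u\in\{\theta,\theta_1,\dots,\theta_q\}$, the area formula [10], applied to the radial projection from $u$, gives
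$$I(u):=\frac1{|\mathbb S|}\int_{X'}\frac{|\mathbf n(y)\cdot(y-u)|}{\|y-u\|^m}\,d\mathcal H^{m-1}(y)=\frac1{|\mathbb S|}\int_{\mathbb S}\#\big(X'\cap(u+\mathbb R_+v)\big)\,dv.$$
By (D4), the directions with infinite intersection form a null set. By (D3), every finite intersection has at most $N_0$ points, uniformly in all parameters. Hence
$$\tfrac12\Pi_1(u;X')\le I(u)\le N_0\Pi_1(u;X').$$

For $y\in X'$, we have $\|y-\theta_j\|\le\frac32\|y-\theta\|$. Applying (2.8) to $h(u)=\mathbf n(y)\cdot(y-u)$ and integrating yields $I(\theta)\le(3/2)^mL\sum_jI(\theta_j)$. This proves the assertion for lines.

*Step 2: subspaces.* Draw $V$ from $\nu_k$, draw a uniform unit vector $v\in V$, and set $U=V\cap v^\perp$. Given $U$, the vector $v$ is uniform on the unit sphere of $U^\perp$, a space of dimension $n-k+1\ge2$. Let $\pi$ be the orthogonal projection onto $U^\perp$, and put
$$X_U=\{\pi y:y\in Y,\ \|\pi(y-\theta)\|\ge s/4\}.$$
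These sets belong to one definable family.

Suppose $\theta+V$ contains a point $y\in Y$. Then $\pi(y-\theta)=((y-\theta)\cdot v)v$. Given $V$, this vector has norm at least $\|y-\theta\|/2\ge s/4$ with a positive probability that depends only on $k$. Therefore, with lines taken in $U^\perp$,
$$\Pi_k(\theta;Y)\lesssim\mathbb E\,\Pi_1(\pi\theta;X_U).$$

On the other hand, if $\pi\theta_j+\mathbb Rv$ meets $X_U$, then $\theta_j+V$ meets $Y$. Thus $\mathbb E\,\Pi_1(\pi\theta_j;X_U)\le\Pi_k(\theta_j;Y)$. The projected points satisfy the hypotheses of Step 1. Apply that step for each $U$ and take expectations. □

### 2.4 Convergence Analysis

For $\theta\in S$ and $\mu\ge0$, define the best gain available in a subspace $V$ by
$$\Gamma_\mu(\theta,V)=\max_{u\in V}\big[F(\theta)-F(\theta+u)-\mu\|u\|^2\big]\ge0.$$
The maximum is attained with $\theta+u\in S$, so this function is definable.

Fix $\mu>0$, a dimension $k$ and a level $f_0\ge\min F$. For $\theta\in S$ with $t=F(\theta)-f_0>0$, and for $\varepsilon>0$, set
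$$g(\theta)=\int\min\{\Gamma_\mu(\theta,V),t\}\,d\nu_k(V),$$
$$\omega(\theta,V)=\max\{\|u\|:u\in V,\ \|u\|\le t^{1-\varepsilon},\ F(\theta+u)\le F(\theta)\}.$$

The usual proofs of finite length bound a subgradient by the length of a step [2, 3, 5]. Such a bound fails at kinks that couple the blocks. Its replacement is the second inequality below, which bounds the average length of short non-ascending moves by the average gain.

**Proposition 2.5.** *For every sufficiently small $\varepsilon>0$ there is $t_0\in(0,1)$ such that, whenever $\theta\in S$ and $0<t=F(\theta)-f_0\le t_0$,*
$$g(\theta)\ge t^{\,n-k+2-\varepsilon},\tag{2.9}$$
$$\int\omega(\theta,V)\,d\nu_k(V)\le t^{\varepsilon-1}g(\theta).\tag{2.10}$$

The proof follows a curve of worst points through the level sets, a device due to Kurdyka [14]. The additional observation is that points reachable from one worst point are also reachable from a slightly higher one, where they provide a large gain.

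*Proof.* Let $S_t=\{\theta\in S:F(\theta)=f_0+t\}$. If $f_0\ge F(\theta^1)$, there is nothing to prove. Otherwise $S_t$ is compact and nonempty for small $t$. Throughout the proof, $t$ is small.

*Step 1: proof of (2.9).* The function
$$\Phi(\theta)=\max_{y\in S}\big[F(\theta)-F(y)-2\mu\|y-\theta\|^2\big]$$
is continuous and definable. Choose a definable curve $\theta(t)$ that minimizes $\Phi$ on $S_t$, and take $a$ from (2.7). For $h=\kappa t^{2-2a}$, with $0<\kappa\le1/2$,
$$\|\theta(t-h)-\theta(t)\|^2\lesssim t^{2a-2}h^2=\kappa h.$$
Fixing $\kappa$ small gives $\Phi(\theta(t))\ge h/2$. Thus every $\theta\in S_t$ admits a point $y\in S$, at distance $s>0$, with
$$\gamma:=F(\theta)-F(y)-\mu s^2\ge h/2+\mu s^2\gtrsim st^{1-a}.$$

The function $F+\mu\|\cdot-\theta\|^2$ is Lipschitz on a bounded neighborhood of $S$, uniformly in $\theta\in S$. It is therefore at most $F(\theta)-\gamma/2$ on the ball about $y$ of radius $\kappa'st^{1-a}$, for a small constant $\kappa'>0$.

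A uniform $k$-dimensional subspace passes within distance $r\le1$ of a given unit vector with probability $\gtrsim r^{n-k}$. So $\theta+V$ meets this ball with probability $\gtrsim t^{(1-a)(n-k)}$, and on that event $\Gamma_\mu\ge h/4$. Since $h\le t$,
$$g(\theta)\gtrsim t^{(1-a)(n-k+2)}.$$
This proves (2.9) for every $\varepsilon\le a$.

*Step 2: the worst ratio of length to gain.* For $\theta\in S_t$ and $0<s\le1$, put
$$Y(\theta,s)=\{y:F(y)\le F(\theta),\ s/2<\|y-\theta\|\le s\}.$$
Let $A(\theta,s)$ be a proxy for $\Pi_k(\theta;Y(\theta,s))$, and let $B(\theta,h)$ be a proxy for $\nu_k\{V:\Gamma_\mu(\theta,V)\ge h\}$. Set
$$\hat g(\theta)=\sup_{0<h\le t}hB(\theta,h).$$
Markov's inequality gives $\hat g\le g$, and Step 1 gives $\hat g>0$. The functions
$$\rho(\theta,s)=\min\Big\{\frac{sA(\theta,s)}{\hat g(\theta)},\ \frac1s,\ \frac1t\Big\},\qquad \rho^*(t)=\sup_{\theta\in S_t,\ 0<s\le1}\rho(\theta,s)$$
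are finite and definable. I claim that, for some $\varepsilon_1>0$,
$$\rho^*(t)<t^{\varepsilon_1-1}.\tag{2.11}$$

By (D5), either $\rho^*$ vanishes for small $t$, which proves the claim, or it is positive for small $t$. In the second case, choose definable $\theta(t)\in S_t$ and $s(t)$ with $\rho(\theta(t),s(t))\ge\rho^*(t)/2$. Write $A(t)$ and $\hat g(t)$ for the corresponding values. Both are positive and definable, so for some $a_1>0$,
$$A(t)\ge t^{a_1},\qquad \hat g(t')\lesssim\hat g(t)\quad(t\le t'\le2t).\tag{2.12}$$

For this new curve, take $a$ from (2.7) and $q,L,\kappa_0$ from Proposition 2.3. With $s=s(t)$, put
$$\Delta=\kappa\min\{t,\ st^{1-a}\},\qquad \theta_j=\theta(t+j\Delta),\quad 1\le j\le q.$$
By (2.7), a small enough constant $\kappa\le\kappa_0$ ensures $\|\theta_j-\theta(t)\|\le s/8$. Propositions 2.3 and 2.4, applied to $Y=Y(\theta(t),s)$, give an index $j$ with
$$\Pi_k(\theta_j;Y)\gtrsim A(t).$$
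Every $y\in Y$ satisfies $F(y)\le F(\theta_j)-\Delta$ and $\|y-\theta_j\|^2\le2s^2$.

Suppose first that $\Delta\ge4\mu s^2$. Then $\Gamma_\mu(\theta_j,V)\ge\Delta/2$ whenever $\theta_j+V$ meets $Y$. Choose $\eta$ with $a_1\eta/(1-\eta)\le a/2$. Proposition 2.2 and (2.12) give
$$B(\theta_j,\Delta/2)\gtrsim A(t)^{1/(1-\eta)}\ge t^{a/2}A(t),$$
and hence
$$\hat g(t)\gtrsim\hat g(t+j\Delta)\gtrsim\Delta\,t^{a/2}A(t).$$
It follows that
$$\rho^*(t)\lesssim t^{-a/2}\min\{s/\Delta,\ 1/s\}.\tag{2.13}$$

If instead $\Delta<4\mu s^2$, then $1/s<4\mu s/\Delta$, and (2.13) follows from $\rho\le1/s$.

Finally, $s/\Delta=\kappa^{-1}\max\{s/t,\ t^{a-1}\}$ and $\min\{s/t,1/s\}\le t^{-1/2}\le t^{a-1}$. So (2.13) gives $\rho^*(t)\lesssim t^{a/2-1}$, which proves (2.11) with $\varepsilon_1=a/3$.

*Step 3: proof of (2.10).* Let $\theta\in S_t$ and $s\le t^{1-\varepsilon_1}$. Both $1/s$ and $1/t$ exceed $\rho^*(t)$, so the minimum defining $\rho(\theta,s)$ is its first term. Hence
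$$sA(\theta,s)\le t^{\varepsilon_1-1}g(\theta).$$

Let $\varepsilon<\varepsilon_1/2$ and $s_i=2^{-i}t^{1-\varepsilon}$ for $i\ge0$. If $s_i/2<\omega(\theta,V)\le s_i$, then $\theta+V$ meets $Y(\theta,s_i)$. By Proposition 2.2,
$$\int\omega\,d\nu_k\lesssim\sum_{i\ge0}s_i^\eta\big(s_iA(\theta,s_i)\big)^{1-\eta}\lesssim\big(t^{\varepsilon_1-1}g(\theta)\big)^{1-\eta}.$$
By (2.9), $g(\theta)\ge t^{n+1}$. With $\eta=\varepsilon_1/(2n+2)$, the last expression is therefore at most $t^{\varepsilon_1/2-1}g(\theta)$. Since $\varepsilon<\varepsilon_1/2$, the hidden constant is absorbed for small $t$. □

The main result follows. Write $\mu_\infty=\lim\mu_l\ge0$.

**Theorem 2.1.** *Let $F$ be admissible, for example (2.1) with any data and any $\lambda>0$. Run Algorithm 1 from any $\theta^1$, with smallest block size $d$ and with sequences satisfying (2.4). Almost surely, the whole sequence $\theta^l$ converges to a random point $\theta^*$, and the following statements hold.*

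*(a) There are deterministic exponents $\alpha>1/(n-d+1)$ and $\beta>0$ such that, with finite random constants,*
$$F(\theta^l)-F(\theta^*)=O(l^{-\alpha}),\qquad \|\theta^l-\theta^*\|\le\sum_{i\ge l}\|\theta^{i+1}-\theta^i\|=O(l^{-\beta}).$$

*(b) The limit satisfies*
$$F(\theta^*)\le F(y)+\mu_\infty\|y-\theta^*\|^2\quad\text{for all }y\in\mathbb R^n.\tag{2.14}$$

*(c) There is $\bar\mu>0$, depending only on $F$ and $\theta^1$, such that $\theta^*$ is a global minimizer whenever $\mu_\infty<\bar\mu$. In particular, this holds if $\mu_l\to0$.*

*Proof.* Let $\delta_l=F(\theta^l)-F(\theta^{l+1})$, and let $\mathbb E_l$ denote expectation given the history before $V_l$ is drawn. By (2.3),
$$\delta_l\ge\mu_l\|u_l\|^2\ge\|u_l\|^2/\Lambda_l,\qquad \delta_l\ge\Gamma_{\mu_l}(\theta^l,V_l)-e_l.\tag{2.15}$$
Thus the iterates stay in $S$, and $F(\theta^l)$ decreases to a limit $F_\infty$.

*Step 1: there are finitely many possible limit values.* Define
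$$\mathcal Z_\mu=\{\theta\in S:F(\theta)\le F(y)+\mu\|y-\theta\|^2\text{ for all }y\}.$$
It suffices to test $y\in S$, so this set is definable.

The set $F(\mathcal Z_\mu)$ is finite. This is a case of the definable Sard theorem [4], and has a short direct proof. If it were infinite, it would contain an interval. By (D2) and (D5), there would be a curve $\theta(t)\in\mathcal Z_\mu$ with $F(\theta(t))=t$, differentiable at some interior $t$. Then $h\le\mu\|\theta(t-h)-\theta(t)\|^2=O(h^2)$ as $h\downarrow0$, a contradiction.

Put $G(\theta,\mu)=\int\Gamma_\mu(\theta,V)\,d\nu_1(V)$. The integrand is non-negative, and it is a supremum of continuous functions of $(\theta,\mu)$. By Fatou's lemma, $G$ is lower semicontinuous. Also, $G(\theta,\mu)=0$ implies $\theta\in\mathcal Z_\mu$. Indeed, a violation of the defining inequality persists on a ball, which a random line through $\theta$ meets with positive probability.

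A uniform line in a uniform subspace is itself uniform. So (2.6) and (2.15) give
$$\mathbb E_l\delta_l\ge G(\theta^l,\mu_l)/\Lambda_l-e_l.$$
Since $\sum\delta_l\le F(\theta^1)-\min F$ and $\sum e_l<\infty$, it follows that $\sum G(\theta^l,\mu_l)/\Lambda_l<\infty$ almost surely. But $\sum1/\Lambda_l=\infty$, so $G(\theta^l,\mu_l)\to0$ along a subsequence.

Consequently, almost surely some cluster point lies in $\mathcal Z_{\mu_\infty}\subset\mathcal Z_{\mu_1}$, and $F_\infty$ belongs to the finite set $F(\mathcal Z_{\mu_1})$.

*Step 2: estimates on dyadic bands.* Apply Proposition 2.5 with $\mu=\mu_1$. Choose $\varepsilon\le1/2$ and $t_0$ that work for every $f_0\in F(\mathcal Z_{\mu_1})$ and every block size. Fix one such $f_0$, and put
$$N=n-d+1,\qquad t_l=F(\theta^l)-f_0.$$
When $t_l>0$, write $g_l=g(\theta^l)$ and $\omega_l=\omega(\theta^l,V_l)$, computed in dimension $k_l$. For $2^{-j}\le t_0$, define
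$$I_j=\{l:2^{-j-1}<t_l\le2^{-j}\},\qquad T_j=\{l\in I_j:l\ge2^{j/2}\}.$$

Since $t_l$ is non-increasing, telescoping gives $\sum_{l\in I_j}\min\{\delta_l,t_l\}\le2^{-j}$. The event $l\in T_j$ is determined before $V_l$ is drawn. On this event, (2.6), (2.15) and $\Gamma_{\mu_l}\ge\Gamma_{\mu_1}$ give
$$\mathbb E_l\min\{\delta_l,t_l\}\ge g_l/\Lambda_l-e_l.$$
Hence
$$\mathbb E\sum_{l\in T_j}\frac{g_l}{\Lambda_l}\le2^{-j}+\sum_{l\ge2^{j/2}}e_l\lesssim2^{-j}.$$

Proposition 2.5 and (2.6) give $g_l\ge t_l^{N+1-\varepsilon}$ and $\mathbb E_l\omega_l\le\Lambda_lt_l^{\varepsilon-1}g_l$. Therefore
$$\mathbb E\sum_{l\in T_j}\frac1{\Lambda_l}\lesssim2^{j(N-\varepsilon)},\qquad \mathbb E\sum_{l\in T_j}\frac{\omega_l}{\Lambda_l^2}\lesssim2^{-j\varepsilon}.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely, for all large $j$,
$$\sum_{l\in T_j}\frac1{\Lambda_l}\le2^{j(N-\varepsilon/2)},\qquad \sum_{l\in T_j}\frac{\omega_l}{\Lambda_l^2}\le2^{-j\varepsilon/2}.\tag{2.16}$$

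*Step 3: the rate of the values.* Fix an outcome for which $F_\infty=f_0$ and (2.16) holds. Constants may now depend on this outcome. If some $t_l=0$, then (2.15) makes all later steps zero. Otherwise $t_l\downarrow0$ through positive values, and every band is finite.

Let $l\in I_j$. Apart from a fixed finite set, all earlier indices lie in bands $I_i$ with $i\le j$. Each set $I_i\setminus T_i$ has at most $2^{i/2}$ elements, and $N-\varepsilon/2\ge1/2$. Since $\Lambda_l$ is non-decreasing, (2.16) gives
$$\frac l{\Lambda_l}\le\sum_{i\le l}\frac1{\Lambda_i}\lesssim2^{j(N-\varepsilon/2)}.$$
As $\Lambda_l=l^{o(1)}$, this implies $l\lesssim2^{j(N-\varepsilon/3)}$. With $\alpha=1/(N-\varepsilon/3)$, it follows that
$$t_l\lesssim l^{-\alpha},\qquad \Lambda_l\le2^{o(j)}\ \text{ uniformly for }l\in I_j.\tag{2.17}$$

*Step 4: the length.* On the chosen outcome, $\sum_{l\in I_j}\delta_l\le2^{-j}$. Divide the indices of $I_j$ into three groups.

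- For $l<2^{j/2}$, the Cauchy–Schwarz inequality, (2.15) and (2.17) bound the total length by $(2^{j/2}\,2^{-j+o(j)})^{1/2}=2^{-j/4+o(j)}$.
- For $l\in T_j$ with $\|u_l\|>t_l^{1-\varepsilon}$, (2.15) gives $\|u_l\|\le\Lambda_l\delta_lt_l^{\varepsilon-1}$. These steps have total length at most $2^{-j\varepsilon+o(j)}$.
- For the remaining $l\in T_j$, we have $\|u_l\|\le\omega_l$. By (2.16) and (2.17), these steps have total length at most $2^{-j\varepsilon/2+o(j)}$.

Thus $\sum_{l\in I_j}\|u_l\|\lesssim2^{-j\varepsilon/3}$. Summing over bands yields
$$\sum_{i\ge l}\|u_i\|\lesssim t_l^{\varepsilon/3}\lesssim l^{-\alpha\varepsilon/3}.$$
There are only finitely many choices of $f_0$. This proves almost sure convergence and (a), with $\beta=\alpha\varepsilon/3$. The limit is the only cluster point, so Step 1 proves (b).

*Step 5: global optimality.* Since $F(\mathcal Z_1)$ is finite, there is $\gamma_0>0$ such that it contains no value in $(\min F,\min F+\gamma_0)$. Put
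$$\bar\mu=\min\Big\{1,\ \frac{\gamma_0}{1+(\operatorname{diam}S)^2}\Big\}.$$
If $\mu_\infty<\bar\mu$, then $\theta^*\in\mathcal Z_1$. Taking $y$ to be a global minimizer in (2.14) gives $F(\theta^*)<\min F+\gamma_0$. Hence $F(\theta^*)=\min F$. □

Inequality (2.14) makes zero a proximal subgradient, and hence a Fréchet and a Clarke subgradient. For the network (2.1), every directional derivative at $\theta^*$ is therefore non-negative, and
$$\nabla_{b,W}F(\theta^*)=0,\qquad 0\in\partial_{R,P}F(\theta^*).\tag{2.18}$$
This is conclusion (2.35) of [16], with the joint subdifferential and at the limit of the whole sequence. At the other extreme, a single block with $d=n$ gives the proximal point method studied in [2].

## 3 Examples

### 3.1 Untilted AM Can Stall on the Network Loss

**Proposition 3.1.** *There are centered data with $C=M=D=H=2$, $J=1$ and $\lambda=1$, and a point $\bar\theta$, such that $\bar\theta$ globally minimizes (2.1) along every coordinate line through it, but the Clarke subdifferential $\partial_{R,P}F(\bar\theta)$ does not contain zero.*

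*Proof.* Let class 1 consist of $\pm(1,1)$ and class 2 of $\pm\kappa(1,-1)$, where $\kappa>0$. Put $\bar P=(10,10)$. Both samples of class 2 project to zero, so $F(\cdot,\bar P)$ does not depend on $\kappa$. Let $(\bar b,\bar W,\bar R)$ be a global minimizer of this function.

For $\xi=Px$, the difference of the two outputs is
$$z_1-z_2=b_0+A_+\varphi(\xi)+A_-\varphi(-\xi),$$
where $b_0=b_1-b_2$ and $A_\pm=\sum_i(W_{1i}-W_{2i})\varphi(\pm R_i)$. With $\ell(u)=\log(1+e^{-u})$, the cross entropy at $P=\bar P$ is
$$\ell(b_0+20A_+)+\ell(b_0+20A_-)+2\ell(-b_0).$$

The choice $b=0$ and $W_{1i}=-W_{2i}=R_1=-R_2=10^{-1/2}$ gives
$$F-\tfrac12\|\bar P\|^2=0.3+2\ell(4)+2\log2<1.73.$$
If $A_+\le0$ or $A_-\le0$, the cross entropy is at least $\ell(b_0)+2\ell(-b_0)\ge\log(27/4)>1.9$. Hence the minimizer has $A_\pm>0$ and $\|\bar R\|^2<4$.

Now change either entry of $\bar P$ by $\tau$. Since $\ell$ is convex and 1-Lipschitz, $F$ changes by at least
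$$\Big(\frac{\kappa(A_++A_-)}{1+e^{-b_0}}-2(A_++A_-)-10\Big)|\tau|.$$
The three terms come from class 2, class 1 and the regularizer. For large $\kappa$ the coefficient is positive. So $\bar\theta=(\bar b,\bar W,\bar R,\bar P)$ minimizes $F$ along every coordinate line.

The cross entropy is invariant under $(R,P)\mapsto(e^\tau R,e^{-\tau}P)$. Wherever the gradient of $F$ in $(R,P)$ exists, its inner product with $(R,-P)$ is therefore $\|R\|^2-\|P\|^2$. The Clarke subdifferential is the convex hull of the limits of such gradients. Each of its elements at $\bar\theta$ has inner product $\|\bar R\|^2-200\ne0$ with $(\bar R,-\bar P)$, and so is nonzero. □

Started at $\bar\theta$, the nearest local minimum rule of [16] never moves. Thus (2.18) cannot be guaranteed for that method without a modification.

### 3.2 Untilted AM Can Fail to Converge

**Proposition 3.2.** *There are an admissible semialgebraic function on $\mathbb R^7$, three blocks and a starting point for which exact untilted proximal AM, with any weights $0<\mu_l\le1/5$, does not converge. If a non-ascending step along an independent uniformly random line is added after every sweep, convergence still fails with positive probability.*

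*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Put $h(z)=(|z|-1)^2$ and $\delta(z)=\min\{\max\{|z|-1,0\},1/4\}$. Let $T$ be the identity on the unit disc, and elsewhere set
$$T(z)=\big(|z|-\delta^3\big)\frac z{|z|}\,\frac{1+\mathrm i\delta^2}{\sqrt{1+\delta^4}},\qquad \delta=\delta(z).$$
This map reduces the radius by $\delta^3$ and rotates by $\arctan\delta^2$. It is a semialgebraic bi-Lipschitz homeomorphism. Let $L\ge1$ be a Lipschitz constant of $T^{-1}$. The function
$$F(x,y,\xi)=h(x)+h(y)+2L\min\{|x-Ty|,\ |y-Tx|\}+\|\xi\|,$$
with blocks $x,y\in\mathbb C$ and $\xi\in\mathbb R^3$, is admissible.

Consider the $x$ update at $(z,Tz,0)$, where $|z|=1+\delta$ and $0<\delta\le1/5$. Put $q(x)=h(x)+\mu_l|x-z|^2$. We have $|T^2z-z|\le3\delta^2$ and
$$h(z)-h(T^2z)\ge2\delta^4-\delta^6>9\mu_l\delta^4,$$
so $q(T^2z)<q(z)$. For $a\in\{z,T^2z\}$ and all $x$,
$$q(x)\ge q(a)-(2\delta+6\mu_l\delta^2)|x-a|\ge q(a)-|x-a|.$$
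The coupling term vanishes at both of these points, and it is at least twice the distance from $x$ to the nearer one. Hence the unique minimizer is $x=T^2z$. By symmetry, the next update gives $y=T^3z$. The block $\xi$ remains zero.

Start from $(z,Tz,0)$ with $|z|=6/5$. After $i$ sweeps the iterate is $(T^{2i}z,T^{2i+1}z,0)$. The numbers $\delta_i=|T^iz|-1$ satisfy $\delta_{i+1}=\delta_i-\delta_i^3$, so $\delta_i\sim(2i)^{-1/2}$. The rotation angles tend to zero and have infinite sum. Every point of the unit circle is therefore a cluster point of the first block.

Finally, at the iterate $\theta$ reached after $i$ sweeps, every unit vector $v$ satisfies
$$F(\theta+\tau v)-F(\theta)\ge|\tau|\big(\|v_\xi\|-4\delta_{2i}\big).$$
A nonzero non-ascending step thus requires $\|v_\xi\|\le4\delta_{2i}$. These events are independent. Each has probability less than one, and their probabilities are $O(\delta_{2i}^3)$, which is summable. With positive probability none occurs, and the trajectory is unchanged. □

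## 4 Concluding Remarks

An arbitrarily small random tilt of every block, together with a proximal term, makes AM converge almost surely as a whole sequence on every admissible objective. The limit is jointly stationary, and it is globally optimal when the proximal weight vanishes slowly. The main new tool is inequality (2.10), which controls the length of the path without bounding a subgradient by the step.

The guaranteed exponent in Theorem 2.1 deteriorates with the dimension, and the constants deteriorate as the tilt decreases. The theorem therefore does not give a polynomial time method for global training. It also requires nearly global solutions of the sub-problems, which are simple to compute for single coordinates but may be expensive for large blocks. I do not know whether the nearest local minimum rule of [16] gives convergence of the whole sequence on (2.1), with or without a tilt.
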